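# Active Learning of Convex Halfspaces on Minor-Free Graphs: Linearly Many Halfspaces, One Binary Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many binary searches are needed to learn a geodesically convex halfspace on a sparse weighted graph. If $s$ shortest paths cover a graph of diameter $d$, the known bound is about $s\log d$ queries, and dense graphs attain it. We show that $2s+\log s+\log (d+1)+\mathcal O(\eta\log\eta)$ queries always suffice, where $\eta$ is the Hadwiger number. The main step is a counting theorem: a weighted graph on $n$ vertices has at most $\eta^{\mathcal O(\eta)}\,n$ halfspaces, and a planar one has fewer than $14n$. The previous bound was $n^{\mathcal O(\eta)}$. We also determine the exact maximum number of halfspaces for given treewidth and for a given number of edges. Finally, we list all halfspaces in time $\min\{\eta^{\mathcal O(\eta)},2^{\mathcal O(\sqrt m)}\}\operatorname{poly}(n)$ on graphs with $m$ edges.

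## 1 Introduction

We show that on graphs excluding a fixed minor, the binary searches needed to learn a halfspace together cost about as much as one. Thiessen and Gärtner [2021] cover a graph by $s$ shortest paths and search each path for its cut edge, using $s(2+\lceil\log d\rceil)$ queries. They prove that the product $s\log d$ is necessary on a weighted complete graph in which the $s$ cut edges can be placed independently. Networks such as road maps are weighted too, but they are far from complete. This raises a question:

*Can the cut edges on different paths be independent in a sparse graph, or does the product become a sum?*

It becomes a sum, for every choice of weights, because sparse graphs have very few halfspaces. Known counts use the VC dimension and give a polynomial whose degree grows with the excluded minor, much as the dimension sets the degree for Euclidean halfspaces. We prove that the degree is always one. The proof attaches a graded algebra to the graph, whose dimension bounds the number of halfspaces. Comparing shortest path trees then reduces each degree of this algebra to the previous degree on smaller minors.

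We fix notation in Section 2. Section 3 gives the upper bounds, examples showing how far they are tight, and the listing algorithm. We compare with earlier work in Section 4 and state what remains open in Section 5. Proofs that are sketched or omitted in the main text are given in full in the supplementary material.

## 2 Halfspaces and minors

Throughout, $G=(V,E)$ is a simple connected graph with $n\ge2$ vertices, $m$ edges, and positive edge weights. The *interval* $I(u,w)$ consists of all vertices on shortest $u$-$w$-paths. A set is *convex* if it contains the interval between any two of its vertices. It is a *halfspace* if its complement is convex as well. We write $\mathcal H(G)$ for the set of halfspaces, including $\emptyset$ and $V$, and identify a halfspace with its $0/1$ labelling. Its *trace* on $X\subseteq V$ is its intersection with $X$.

The *query complexity* $\mathrm{qc}(G)$ is the worst-case number of adaptive vertex label queries needed to identify an unknown halfspace. A *shortest path cover* is a set of shortest paths that together contain all vertices, and $\mathcal S^*$ denotes a smallest one. The *diameter* $d(G)$ is the largest number of edges on a shortest path. Hence $n\le|\mathcal S^*|(d(G)+1)$. Logarithms have base 2.

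The *Hadwiger number* $\eta=\eta(G)$ is the order of a largest clique minor. The *minor density* $\delta=\delta(G)\ge1$ is the least number such that every simple minor of $G$ with $n'\geq 1$ vertices has at most $\delta(n'-1)$ edges. Planar graphs have $\eta\le4$ and $\delta\le3$. In general, $\delta=\mathcal O(\eta\sqrt{\log\eta})$ [Kostochka, 1984, Thomason, 1984]. When we count cliques, we include the empty one.

## 3 Counting and querying halfspaces

Our main result on active learning is the following.

**Theorem 1.** *For every weighted graph $G$,*
$$\mathrm{qc}(G)\;\le\;2|\mathcal S^*|+\log n+\mathcal O(\eta\log\eta),$$
*where $\log n\le\log|\mathcal S^*|+\log(d(G)+1)$. The last term can be replaced by the treewidth $\mathrm{tw}(G)$, and by $4$ if $G$ is planar.*

It rests on a linear bound for the number of halfspaces.

**Theorem 2.** *For every weighted graph $G$,*
$$|\mathcal H(G)|\;\le\;2+2(n-1)\sum_{j=0}^{\eta-2}(\delta-1)^j\;\le\;2\delta^{\eta-2}\,n\;=\;\eta^{\mathcal O(\eta)}\,n .$$
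*In particular, $|\mathcal H(G)|<14n$ if $G$ is planar.*

Table 1 compares our counts with the examples of Section 3.3.

*Table 1: Number of halfspaces of weighted graphs on $n$ vertices.*

| graph family | upper bound | best example |
|---|---|---|
| planar | $14n-12$ | $8n-16$ |
| treewidth $k$ | $2^k(n-k+1)$ | attains the bound |
| Hadwiger number $\eta$ | $\eta^{\mathcal O(\eta)}n$ | $2^{\eta-1}(n-\eta+2)$ |
| $m$ edges | Theorem 8, at most $2n+2^{\sqrt{2m}+3}$ | attains Theorem 8 |

### 3.1 Upper bounds on the query complexity

We first reduce querying to counting. Algorithm 1 handles the paths of a cover one after another. It biases each search towards the traces shared by many of the remaining halfspaces.

**Algorithm 1:** Weighted search along a shortest path cover

**Input:** the list $\mathcal H(G)$, a shortest path cover $\mathcal S$, oracle access to the labels

1. Set $\mathcal V:=\mathcal H(G)$.
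2. For each $P\in\mathcal S$:
   - Give each trace on $P$ the weight $q$ equal to the fraction of $\mathcal V$ having that trace.
   - Find the true trace by weighted binary search.
   - Remove from $\mathcal V$ all halfspaces with a different trace.
3. Return the only element of $\mathcal V$.

**Proposition 3.** *Algorithm 1 uses fewer than $\log|\mathcal H(G)|+2|\mathcal S|$ queries. Hence*
$$\log|\mathcal H(G)|\le \mathrm{qc}(G)<\log|\mathcal H(G)|+2|\mathcal S^*|.$$

*Proof sketch.* A cyclic version of the code of Gilbert and Moore [1959] finds a trace of weight $q$ with fewer than $\log(1/q)+2$ queries. The set $\mathcal V$ then shrinks by the factor $q$, so the logarithms telescope. $\square$

Theorem 1 follows by inserting Theorem 2, or Theorem 8 for the treewidth, into Proposition 3.

### 3.2 Upper bounds on the number of halfspaces

Fix a root $o\in V$. Exactly half of the halfspaces avoid $o$. We work over $\mathbb F_2$ with a variable $y_v$ for each $v\neq o$ and one more variable $t$, and we set $y_o=0$. Let $R(G)$ be the polynomial ring in these variables modulo the relations
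$$y_v(y_v+t)=0\quad(v\in V),\qquad\qquad (y_u+y_z)(y_w+y_z)=0\quad(z\in I(u,w)).$$
With $t=1$, the second relation says that the label of $z$ cannot differ from the labels of both $u$ and $w$.

Let $B(G)=R(G)/(t)$. Both rings are graded, and a subscript $k$ denotes the part of degree $k$. In $B(G)$ every linear form squares to zero, so $B(G)$ has finite dimension.

**Lemma 4.** *It holds that $\dim R(G)_k\le\dim B(G)$ for all $k$, and $|\mathcal H(G)|\le2\dim B(G)$.*

*Proof.* Write $R=R(G)$ and $B=B(G)$. Since $B_k=R_k/tR_{k-1}$, we have $\dim R_k\le\dim R_{k-1}+\dim B_k$. This gives the first claim.

A halfspace $H\not\ni o$ defines a homomorphism $\mathrm{ev}_H:R\to\mathbb F_2$ that sends $t$ to $1$ and $y_v$ to the label of $v$. For a labelling $\lambda$ of a set $U\subseteq V\setminus\{o\}$, put
$$\pi_\lambda=\prod_{\lambda(v)=1}y_v\prod_{\lambda(v)=0}(y_v+t).$$
Then $\mathrm{ev}_H(\pi_\lambda)=1$ exactly if $H$ agrees with $\lambda$. Taking $U=V\setminus\{o\}$, the halfspaces avoiding $o$ therefore give linearly independent elements of $R_{n-1}$. $\square$

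To bound $\dim B(G)$, we retain only a property of it that survives edge contractions.

**Definition 5.** *A* tree algebra *on a connected graph with root $o$ is a commutative graded $\mathbb F_2$-algebra generated by elements $y_v$ of degree one, one for each vertex, with $y_o=0$ and $y_v^2=0$. In addition, every vertex $p$ must have a spanning tree $T_p$ such that*
$$y_p(y_u+y_v)=y_uy_v\qquad\text{for all edges } uv \text{ of } T_p.\tag{1}$$

The algebra $B(G)$ is a tree algebra. Indeed, let $T_p$ be a shortest path tree from $p$. If $u$ is the parent of $v$, then $u\in I(p,v)$, and expanding $(y_p+y_u)(y_v+y_u)=0$ gives (1).

For a tree algebra $B$ on $G$ and a set $F\subseteq E$, let $B/F$ be the quotient of $B$ by the ideal generated by all $y_u+y_v$ with $uv\in F$. This is a tree algebra on the contraction $G/F$. Vertices that are merged have the same generator in $B/F$, and the image of each $T_p$ is a connected spanning subgraph whose edges satisfy (1).

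The next lemma is the core of the proof. It uses that the right-hand side of (1) does not depend on $p$.

**Lemma 6.** *Let $B$ be a tree algebra on a graph with $n\ge 1$ vertices, $m$ edges, and minor density at most $\delta$. Then*
$$\dim B_k\le(\delta-1)^{k-1}(n-1)\quad\text{for all }k\ge1,\qquad\text{and}\qquad\dim B_2\le m-n+1 .$$

*Proof.* We use induction on $k$, for all graphs and tree algebras at once. The case $k=1$ holds because $y_o=0$. Let $k\ge2$.

Order the vertices as $p_1=o,p_2,\dots,p_n$. Split the edges of $T_{p_i}$ into the set $O_i$ of *old* edges, which lie in some $T_{p_j}$ with $j<i$, and the set $N_i$ of *new* edges. The sets $N_i$ are disjoint and $|N_1|=n-1$. Therefore
$$\sum_{i=2}^n|N_i|\;\le\; m-n+1\;\le\;(\delta-1)(n-1).\tag{2}$$

Let $J_i$ be the ideal generated by $y_{p_1},\dots,y_{p_i}$. Then $J_1=0$, and $J_n$ contains $B_k$. For $i\ge2$, multiplication by $y_{p_i}$ is a surjective homomorphism of $B$-modules
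$$B\to J_i/J_{i-1}$$
that raises degrees by one.

Consider an old edge $uv\in O_i$, lying in $T_{p_j}$ with $j<i$. Applying (1) to both trees gives
$$y_{p_i}(y_u+y_v)=y_uy_v=y_{p_j}(y_u+y_v)\in J_{i-1}.$$
So the homomorphism factors through $B/O_i$. Summing over the chain $J_1\subseteq\dots\subseteq J_n$ yields
$$\dim B_k\le\sum_{i=2}^n\dim\,(B/O_i)_{k-1}.\tag{3}$$

As $O_i$ is a forest, the minor $G/O_i$ has $n-|O_i|=|N_i|+1$ vertices. Its minor density is at most $\delta$. By induction, the $i$-th term of (3) is at most $(\delta-1)^{k-2}|N_i|$. Both claims now follow from (2). $\square$

It remains to bound the degrees that occur.

**Lemma 7.** *It holds that $B(G)_k=0$ for all $k\ge\eta(G)$.*

*Proof sketch.* If $y_{p_1}\cdots y_{p_k}\ne0$, then the shortest paths between $o,p_1,\dots,p_k$ overlap only in initial segments at common endpoints. They thus form a $K_{k+1}$ minor. $\square$

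*Proof of Theorem 2.* By Lemmas 6 and 7,
$$\dim B(G)\le1+(n-1)\sum_{k=1}^{\eta-1}(\delta-1)^{k-1}.$$
Lemma 4 gives the first inequality, and the binomial theorem gives the second. For planar graphs the sum is at most $1+2+4$. $\square$

For two other parameters we obtain the exact answer.

**Theorem 8.** *Among weighted graphs on $n$ vertices, the maximum of $|\mathcal H(G)|$ is*

- *$2^k(n-k+1)$ for treewidth at most $k$, where $1\le k<n$, and*
- *$2(2^a+2^b+n-a-2)$ for $m$ edges, where $m-n+1=\binom a2+b$ with $0\le b<a$.*

### 3.3 Lower bounds

Counting halfspaces contains counting cliques as a special case.

**Proposition 9.** *Let $G$ arise from a graph $\Gamma$ by adding a vertex $o$ adjacent to all others. Give weight $2$ to the edges at $o$ and weight $3$ to the edges of $\Gamma$. Then $|\mathcal H(G)|$ is twice the number of cliques of $\Gamma$.*

*Proof.* Every edge is the unique shortest path between its ends, and $I(u,w)=\{u,o,w\}$ for non-adjacent $u,w$. So every set containing $o$ is convex, and a set avoiding $o$ is convex exactly if it is a clique. $\square$

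If $\Gamma$ is a vertex joined to a path on $n-2$ vertices, then $G$ is planar and has $8n-16$ halfspaces. If $\Gamma$ is $K_{k-1}$ joined to $n-k$ independent vertices, then $G$ has treewidth $k$, Hadwiger number $k+1$, and $2^k(n-k+1)$ halfspaces.

Next we examine the terms of Theorem 1. Let $h(G)$ be the least size of a vertex set contained in no convex set other than $V$.

**Proposition 10.** *For all $s\ge2$ and $L\ge1$ there are*

1. *a tree with $|\mathcal S^*|=s$, $d(G)=2L$, and $\mathrm{qc}(G)>2|\mathcal S^*|+\log d(G)-2$;*
2. *a weighted graph with $n=8s$, $\eta\ge s$, and $\mathrm{qc}(G)\ge2|\mathcal S^*|+\eta/4$;*
3. *a weighted graph with $h(G)=d(G)=\mathrm{tw}(G)=2$ and $\mathrm{qc}(G)\ge s$.*

By the first item, the coefficients of $|\mathcal S^*|$ and $\log d(G)$ in Theorem 1 are simultaneously optimal. By the second, the last term is optimal up to a factor $\mathcal O(\log\eta)$. By the third, $h(G)$ cannot replace the cover size.

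### 3.4 Computational aspects

**Listing halfspaces** The algebra also yields an algorithm. It needs no embedding or decomposition of the graph, and it does not need to know $\eta$.

**Theorem 11.** *Given the intervals of a weighted graph $G$, we can list $\mathcal H(G)$ deterministically in time polynomial in $n$ and $\dim B(G)$. This time is at most $\min\{\eta^{\mathcal O(\eta)},2^{\mathcal O(\sqrt m)}\}\operatorname{poly}(n)$.*

*Proof sketch.* We compute $R(G)$ one degree at a time by Gaussian elimination. A labelling $\lambda$ of $U\subseteq V\setminus\{o\}$ extends to a halfspace avoiding $o$ exactly if $t^{\,n+1-|U|}\pi_\lambda\neq0$. $\square$

Scanning the list decides halfspace separation, which is NP-complete in general [Seiffarth et al., 2023]. It also solves empirical risk minimisation. Both problems are thus fixed-parameter tractable in the Hadwiger number.

**Running the learner** Given the list and a cover $\mathcal S$, Algorithm 1 runs in time polynomial in their sizes. We do not address how to find a minimum cover. The greedy cover of Thiessen and Gärtner [2021] may enlarge the term $2|\mathcal S^*|$ by a factor $1+\ln(d(G)+1)$.

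## 4 Discussion

**Previous query bounds** The closest result is Proposition 1 of Thiessen and Gärtner [2021], whose product Theorem 1 turns into a sum. Their Theorem 5 is additive, but contains a term $|W^*_{=ab}|$ counting certain vertices whose labels a cut edge $ab$ leaves open. For unweighted graphs, their Corollary 6 states the bound $h(G)+\lceil\log d(G)\rceil+2\,\mathrm{tw}(G)$. Its proof assumes that a $K_{2,k}$ minor forces $k\le2\,\mathrm{tw}(G)$, which fails for $K_{2,k}$ itself when $k\ge5$, so we do not use it. Proposition 10 shows that no such bound holds with weights.

**Previous counts** Duchet and Meyniel [1983] bounded the Radon number in terms of $\eta$. Through the VC dimension and the Sauer–Shelah lemma, this approach gives $n^{\mathcal O(\eta)}$ halfspaces and a listing algorithm with such a running time [Chepoi, 2024]. Sokolov et al. [2025] show that any $\max\{\eta+1,4\}$ vertices contain two disjoint pairs with intersecting intervals. This yields $\mathcal O(n^4)$ halfspaces for planar graphs, and Lemma 7 is an algebraic version of their observation. They bound the mistakes of the Halving algorithm by $\mathcal O(\eta\log n)$, which Theorem 2 improves to $\log n+\mathcal O(\eta\log\eta)$.

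For *monophonic* halfspaces, a subclass defined by induced paths, Bressan et al. [2025] obtain an additive query bound. They also bound the number of these halfspaces by $m2^{D+1}+2$, where $D$ is the VC dimension.

**Previous algorithms** Glantz and Meyerhenke [2017] list the halfspaces of unweighted plane graphs in time $\mathcal O(n^7)$. Nair [2026] solves halfspace separation on weakly bridged, pseudo-modular, and matroid basis graphs. Chakraborty et al. [2026] show that it is fixed-parameter tractable in the geodesic cliquewidth, a parameter that is unbounded already on cycles.

**Origins of the method** Counting regions by a ring of indicator functions, filtered by degree, is due to Varchenko and Gelfand [1987] for hyperplane arrangements. The relations of $B(G)$ are those of Orlik and Solomon [1980] for collinear triples, taken modulo 2. Tracking the edges that enter a shortest path tree as its source changes is familiar from Klein [2005]. We know of no earlier use of the recursion (3). By Proposition 9, Theorem 2 generalises the fact that minor-free graphs have linearly many cliques [Norine et al., 2006].

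**Other graph convexities** The counting theorem does not depend on shortest paths.

**Proposition 12.** *Let $\mathcal C$ be any family of connected vertex sets of $G$ that contains $\emptyset$ and $V$ and is closed under intersection. Then some contraction of $G$, suitably weighted, has at least as many geodesic halfspaces as $\mathcal C$ has halfspaces. Hence the bounds of Theorem 2 hold for $\mathcal C$.*

## 5 Conclusion and Future Work

Weighted graphs excluding a fixed minor have linearly many halfspaces. Learning one of them costs two queries per path of a cover, a single term $\log n$, and a constant.

Two gaps remain. For planar graphs, the constant in front of $n$ lies between $8$ and $14$. In general, the factor lies between $2^{\Omega(\eta)}$ and $\eta^{\mathcal O(\eta)}$. The corresponding factor for cliques is $2^{\Theta(\eta)}$ [Lee and Oum, 2015], and we conjecture the same for halfspaces.

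---

# Supplementary: Proof details

### Proof of Proposition 3

The lower bound holds because each query has two possible answers. For the upper bound, we describe the search on a shortest path $P=(v_1,\dots,v_L)$.

*Available questions.* The path has at most one cut edge, so every trace on it is a prefix or a suffix. Index these $2L$ sets by the integers modulo $2L$. For $0\le i<L$, index $i$ stands for $\{v_1,\dots,v_i\}$ and index $i+L$ for its complement in $P$. Call $L$ consecutive indices a *window*.

The vertex $v_j$ belongs to trace $i$ exactly if $i$ lies in the window $\{j,\dots,j+L-1\}$. Every window is of this form or is the complement of one. So one query tests whether the true index $i^*$ lies in any chosen window. Once $i^*$ is known to lie in a window $\{a,\dots,a+L-1\}$, one query decides whether $i^*\le b$ for any $b$ in it, by testing the window $\{b-L+1,\dots,b\}$.

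*The search.* Let $q_i$ be the weight of trace $i$, and note that $q_{i^*}>0$. Let $\Phi:\mathbb R\to\mathbb R$ be continuous with slope $q_i$ on $[i,i+1]$ for each integer $i$. Call $\Phi(i+\frac12)$ the *mark* of $i$.

The function $g(x)=\Phi(x+L)-\Phi(x)$ is continuous and satisfies $g(x)+g(x+L)=1$. So there is an $x$ with $g(x)=g(x+L)=\frac12$. The first query decides between the two complementary windows
$$\{i: i+\tfrac12\in[x,x+L)\}\qquad\text{and}\qquad\{i: i+\tfrac12\in[x+L,x+2L)\}.$$
In either case the marks of the remaining indices lie in an interval of length $\frac12$. Marks are nondecreasing in $i$, so each further query can halve this interval. We stop when only one index of positive weight remains.

*Its cost.* Every other index of positive weight has its mark more than $q_{i^*}/2$ away from that of $i^*$. After $r$ queries the interval has length at most $2^{-r}$. Hence we stop after at most $\lceil\log(1/q_{i^*})\rceil+1<\log(1/q_{i^*})+2$ queries.

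Each path multiplies $|\mathcal V|$ by its value of $q_{i^*}$. At the end $|\mathcal V|=1$, because $\mathcal S$ covers $V$. So the terms $\log(1/q_{i^*})$ sum to $\log|\mathcal H(G)|$. $\square$

### Proof of Lemma 7

Suppose that $k\ge\eta\ge2$ and $Y=y_{p_1}\cdots y_{p_k}\ne0$ in $B(G)$. Then $p_0=o,p_1,\dots,p_k$ are distinct. We construct a $K_{k+1}$ minor, which is a contradiction.

*Forbidden intersections.* For every $a\in\{0,\dots,k\}$,
$$Y=\prod_{l\ne a}(y_{p_a}+y_{p_l}).$$
For $a=0$ this is clear. For $a\neq0$, the factor with $l=0$ is $y_{p_a}$, and $y_{p_a}^2=0$.

Fix a vertex $z$ and put $x_l=y_{p_l}+y_z$. Then $x_l^2=0$ and $Y=\prod_{l\ne a}(x_a+x_l)$. Moreover, $z\in I(p_a,p_b)$ implies $x_ax_b=0$. For distinct indices, this excludes two situations.

- Suppose $z\in I(p_a,p_b)\cap I(p_c,p_e)$. Every squarefree cubic monomial in $x_a,x_b,x_c,x_e$ contains $x_ax_b$ or $x_cx_e$. So $(x_a+x_b)(x_a+x_c)(x_a+x_e)=0$, and $Y=0$.
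- Suppose $z\in I(p_a,p_b)\cap I(p_a,p_c)\cap I(p_b,p_c)$. Then $(x_a+x_b)(x_a+x_c)=0$, and $Y=0$.

*The minor.* Perturb the weights so that shortest paths become unique, by so little that these paths are also shortest for the original weights. Let $P_{ab}$ be the resulting path from $p_a$ to $p_b$. For each vertex $z$, the pairs $\{a,b\}$ with $z\in P_{ab}$ intersect pairwise and contain no triangle. They therefore have a common element.

Let $X_a$ be the set of vertices lying on at least two of the paths $P_{ab}$ with $b\ne a$. It contains $p_a$, since $k\ge2$. For $z\in X_a$ the common element must be $a$. So the sets $X_a$ are disjoint, and $P_{ab}$ meets only $X_a$ and $X_b$.

If $z\in X_a$ lies on $P_{ab}$, then it also lies on some other path $P_{ac}$. By uniqueness, these two paths coincide from $p_a$ to $z$. Thus $X_a$ is connected and meets each $P_{ab}$ in an initial segment.

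Every vertex on two of the paths belongs to some $X_c$. So the vertices of $P_{ab}$ between $X_a$ and $X_b$ lie on no other path. Contracting the sets $X_a$ leaves a subdivision of $K_{k+1}$. $\square$

### Proof of Theorem 8

*Treewidth.* A graph of treewidth at most $k$ is a spanning subgraph of a chordal graph $G'$ with clique number at most $k+1$. Order the vertices as $v_1,\dots,v_n$ so that the earlier neighbours of each $v_i$ in $G'$ form a clique $C_i$. Then $|C_i|\le\min\{k,i-1\}$.

On any path from $v_i$ to an earlier vertex, the first vertex $z$ that is earlier than $v_i$ belongs to $C_i$. To see this, repeatedly delete the latest vertex of the path between $v_i$ and $z$. Its two neighbours on the path are earlier than it, so they are adjacent in $G'$ and a path remains.

We now use the induction step of the Sauer–Shelah lemma. Let $f_i$ be the number of traces of halfspaces on $\{v_1,\dots,v_i\}$, with $f_0=1$. Then $f_i-f_{i-1}$ counts the traces on $\{v_1,\dots,v_{i-1}\}$ that extend to halfspaces with either label at $v_i$.

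For each earlier vertex $u$, fix a shortest $v_i$-$u$-path and let $z(u)\in C_i$ be its first vertex earlier than $v_i$. Consider a trace that extends both ways. In one of the extensions, $v_i$ has the same label as $u$. By convexity, $z(u)$ has this label too. The trace is therefore determined by its restriction to $C_i$. Hence
$$|\mathcal H(G)|=f_n\le1+\sum_{i=1}^n2^{\min\{k,i-1\}}=2^k(n-k+1).$$
The second example after Proposition 9 attains this bound.

*Number of edges.* We use the following theorem of Wood [2007]. Among graphs with $N$ vertices and $\binom a2+b\le\binom N2$ edges, where $0\le b<a$, the maximum number of cliques is $2^a+2^b+N-a-1$.

Fix a monomial order. The monomials that are not leading monomials of the ideal defining $B(G)$ form a basis of $B(G)$. This basis is closed under taking divisors, and its monomials are squarefree because $y_v^2=0$.

The basis monomials of degree two are the edges of a graph on $V\setminus\{o\}$, and every basis monomial is a clique of that graph. By Lemma 6, the graph has at most $m-n+1$ edges. Adding edges destroys no clique, so Wood's theorem with $N=n-1$ gives
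$$\dim B(G)\le2^a+2^b+n-a-2.\tag{4}$$
Lemma 4 yields the upper bound. It is attained by applying Proposition 9 to an extremal graph $\Gamma$ with $n-1$ vertices and $m-n+1$ edges. The estimate in Table 1 follows from $a\le\sqrt{2m}+1$. $\square$

### Proof of Proposition 10

1. Attach $2s$ paths with $L$ vertices each, called legs, to a centre. This tree has $|\mathcal S^*|=s$ and $d(G)=2L$. Every terminal segment of a leg is a halfspace. An adversary answers $0$ until all legs but one have been queried, and the learner cannot stop before then. At that point the $L+1$ terminal segments of the last leg, including the empty one, are all consistent with the answers. Thus $\mathrm{qc}(G)\ge2s-1+\log(L+1)>2s+\log d(G)-2$.

2. Take $s$ disjoint paths with $8$ vertices and unit weights. Join any two vertices of different paths by an edge of weight $8$. The shortest paths are these edges and the subpaths of the $s$ paths. So the $16$ traces on each path can be chosen independently, and $\mathrm{qc}(G)\ge\log16^s=4s$. The claim follows from $|\mathcal S^*|\le s$ and $s\le\eta\le8s$.

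3. Take $K_{2,s}$ with sides $\{a,b\}$ and $\{v_1,\dots,v_s\}$. Give weight $1$ to the edges at $a$ and weight $2$ to the edges at $b$. The only intervals with more than two vertices are $I(a,b)=V$ and $I(v_i,v_j)=\{v_i,a,v_j\}$. Hence $h(G)=d(G)=\mathrm{tw}(G)=2$, and the sets $\{b\}$ and $\{b,v_i\}$ are halfspaces. Identifying $\{b\}$ requires querying every $v_i$. $\square$

### Proof of Theorem 11

Write $R=R(G)$ and $D=\dim B(G)$. By Lemma 4, $\dim R_k\le D$ for all $k$.

*Computing the ring.* We compute bases of $R_0,\dots,R_{n+1}$ together with the multiplication maps $R_1\times R_{k-1}\to R_k$. Up to degree two, this is Gaussian elimination on the defining relations. For $k\ge2$ we use
$$R_{k+1}\cong(R_1\otimes R_k)\,/\,\operatorname{span}\{a\otimes br+b\otimes ar:\ a,b\in R_1,\ r\in R_{k-1}\}.$$

This formula holds for the polynomial ring $Q$, because the displayed elements identify all ways of splitting one variable off a monomial. Now $R=Q/\mathfrak a$ for an ideal $\mathfrak a$ generated in degree two. Thus $R_1=Q_1$ and $\mathfrak a_{k+1}=Q_1\mathfrak a_k$. Taking the quotient by $Q_1\otimes\mathfrak a_k$ gives the formula for $R$.

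It suffices to let $a,b,r$ range over bases. Each degree therefore needs one elimination with at most $n^2D$ vectors in dimension at most $nD$. This also provides the next multiplication map.

*Testing a partial labelling.* Let $\lambda$ be a labelling of $U\subseteq V\setminus\{o\}$. We claim that $t^{\,n+1-|U|}\pi_\lambda\ne0$ exactly if some halfspace avoiding $o$ agrees with $\lambda$. If $H$ is such a halfspace, then $\mathrm{ev}_H$ maps the element to $1$.

Suppose that there is none. Expanding $t=y_v+(y_v+t)$ once for each unlabelled $v\ne o$ gives
$$t^{\,n+1-|U|}\pi_\lambda=\sum_\mu t^2\pi_\mu,$$
where $\mu$ ranges over all extensions of $\lambda$ to $V\setminus\{o\}$. Set $\mu(o)=0$. The relations $y_v(y_v+t)=0$ imply $y_v\pi_\mu=\mu(v)\,t\,\pi_\mu$ for every $v$. As $\mu$ is not a halfspace, there is a vertex $z\in I(u,w)$ with $\mu(u)=\mu(w)\ne\mu(z)$. Then
$$0=(y_u+y_z)(y_w+y_z)\,\pi_\mu=t^2\pi_\mu .$$
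So every term of the sum vanishes, which proves the claim.

*Listing.* We label the vertices one at a time and keep only the partial labellings that pass the test. Each test takes $n+1$ multiplications by linear forms. At most $|\mathcal H(G)|/2\le D$ labellings survive each step. Adding complements at the end gives $\mathcal H(G)$. The two bounds on the running time follow from the proof of Theorem 2 and from (4). $\square$

### Proof of Proposition 12

Call a pair of complementary halfspaces of $\mathcal C$ a *cut*, and let $\rho(u,v)$ count the cuts separating $u$ and $v$. The classes of the relation $\rho=0$ are called *cells*. They are intersections of halfspaces and hence connected.

We show by induction on $\rho(u,v)$ that some $u$-$v$-walk crosses every cut at most once. For $\rho(u,v)=0$, take a walk inside the common cell. Otherwise, let $K$ be the intersection of all halfspaces containing both $u$ and $v$. It is connected. No cut separates a vertex $z\in K$ from both $u$ and $v$, so $\rho(u,z)+\rho(z,v)=\rho(u,v)$.

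- If both summands are positive for some $z\in K$, concatenate the walks for $u,z$ and for $z,v$. They cross disjoint sets of cuts.
- If not, then $K$ is the union of the cells of $u$ and $v$. Some edge joins these two cells, and we use this edge together with walks inside the cells.

Now contract each cell and give each remaining edge $uv$ the weight $\rho(u,v)>0$. The length of a path is its total number of cut crossings. By the above, the distance between $u$ and $v$ equals $\rho(u,v)$. So every shortest path crosses every cut at most once. The halfspaces of $\mathcal C$ thus become distinct geodesic halfspaces of the contraction.

If the contraction is a single vertex, there are only two halfspaces. Otherwise Theorem 2 applies to it, and contraction increases none of $n$, $\eta$, and $\delta$. $\square$
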